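\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\Net}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newtheorem{assumption}{Assumption}

\title{Bellman--Ford for Stochastic Shortest Paths:\\ Monotone approximation takes quasi-polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Bellman--Ford algorithm is fast because some shortest path has few arcs. An optimal policy of a stochastic shortest path problem may need exponentially many steps on average. We ask whether short policies can be restored by enlarging the instance before the costs are known. We fix a source and work under the assumptions of Guillot and Stauffer \cite{GS}: the target is reachable and no transition cycle has negative cost. For $n$ states and transition data of encoding size $N$, we prove that (a) there is an enlargement of size $N^{O(\log n)}$, with the same optimal value, in which some optimal policy takes $n^{O(1)}$ steps on average; (b) for costs in $[-1,1]$, Value Iteration on it gives a monotone circuit of size $N^{O(\log n)}\log(1/\varepsilon)$ with additive error $\varepsilon$; (c) in the worst case, size $N^{\Omega(\log N)}$ is necessary, even for constant additive error and arbitrary monotone gates of fan-in two; and (d) in the worst case, exact computation with such gates needs size $2^{N^{\Omega(1)}}$, even when every policy takes at most four steps on average.
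\end{abstract}

\section{Introduction}

In the Stochastic Shortest Path problem (SSP), an agent steers a Markov chain to a target state, pays for each action, and minimizes the expected total payment \cite{BT}. Guillot and Stauffer \cite{GS} showed that much of the deterministic theory carries over once negative cycles are replaced by negative \emph{transition cycles}. In particular Value Iteration, their counterpart of the Bellman--Ford algorithm, converges.

The bound on the number of iterations does not carry over. A shortest path need not repeat a node, whereas an optimal policy may circle for an exponentially long time before it reaches the target. Some of this circling is harmless. If an action returns to its own state with probability $1-q$, we can delete the loop and divide the cost by $q$. This repair is made once and is valid for all costs. Longer cycles are harder to treat, because the set of states in which the agent is trapped, and the rate at which it escapes, depend on the policy. Our question is the following.

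\begin{quote}
How much must an SSP instance be enlarged, without looking at the costs, so that it always has a short optimal policy? More generally, how large must a fixed scheme of monotone operations on the costs, such as Bellman--Ford, be in order to solve SSP?
\end{quote}

Formally, a \emph{network} $\Net=(\mathcal S,\mathcal A,J,P)$ is an SSP instance without its costs. It has states $1,\dots,n$, a target $0$, and $m$ actions, where $m\ge n\ge2$. An action $a$ is available in exactly one state $i$, which is recorded by $J(a,i)=1$. It leads to state $j$ with rational probability $p(j|a)$, and $P$ is the matrix of these probabilities for $j\ne0$. We write $N$ for the encoding size of $\Net$. A policy is \emph{proper} if it reaches the target in finite expected time from every state, and its \emph{length} is the largest of these expected times. For costs $c\in\mathbb R^m$, the \emph{value} $V^*(i)$ is the least expected cost of a proper policy started in $i$. We want $V^*(s)$ for a given source $s$.

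\subsection*{Literature review}

SSP can be solved in polynomial time by linear programming \cite{GS}, so our subject is the power of dynamic programming and not the best running time. Value Iteration can need a number of iterations at least proportional to the horizon \cite{LDK}, and it is not strongly polynomial even for a fixed discount factor \cite{FH}. Lower bounds are also known for methods that combine Bellman iterates linearly \cite{GG,LR}. They hold for iteration counts below the number of states.

Changes of variables for Markov decision processes are classical. The Hoffman--Veinott transformation rescales each state and turns a transient problem into a discounted one with a comparable horizon \cite{Vei,FH2}. Closest to our construction, Akian and Gaubert \cite{AG} combine rescaling with the subtraction of the value of a renewal state, which all policies must reach. Adaptive aggregation \cite{BC} removes slow modes by using the current iterate. We apply many local changes of variables of the renewal type and leave their choice to the optimal policy. The order in which we treat states comes from the selection of diagonally dominant blocks in Laplacian solvers \cite{KLPSS}.

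The usual model of dynamic programming is the $(\min,+)$ circuit \cite{JS,Juk}. Hertrich and Stargalla \cite{HS} recently proved exponential lower bounds, for arborescences and bipartite matchings, when multiplication by positive constants is allowed as well. Our upper bound uses these operations, with constant inputs. Our lower bounds hold in the stronger model of monotone real circuits \cite{Pud}. They follow the lifting method of Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS}, in its sunflower form \cite{LMMPZ}, and count rounds as in the size--depth trade-offs of \cite{dR,GMRS}. Those results concern Boolean inputs. We need a gadget whose constraints are linear in real costs and whose size does not depend on the precision of the numbers. Our conclusion resembles the quasi-polynomial barrier for separating automata in parity games \cite{CDFJLP}, although the model and the proof are different. We know of no published quasi-polynomial upper bound, or superpolynomial lower bound, for monotone circuits approximating the value of an SSP.

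Section~\ref{sec:model} sets up the model. In Section~\ref{sec:upper} we build, under Assumption~\ref{as}, an enlargement of size $N^{O(\log n)}$ with an optimal policy that takes $n^{O(1)}$ expected steps from the source. In Section~\ref{sec:lower} we prove the lower bounds. Together they show that the worst-case monotone circuit size for approximating $V^*(s)$ within $1/20$, for costs in $[0,1]$, is $N^{\Theta(\log N)}$.

\subsection{Notations and definitions}

We write $e_i$ for the unit vector of state $i$. Logarithms are in base two unless stated otherwise. The \emph{successors} of an action are the states, target included, that it reaches with positive probability. When we count visits of a Markov chain, the visit at time zero is included. In a rooted tree, a node belongs to its own subtree and the root has depth zero.

\section{Enlargements and monotone circuits}\label{sec:model}

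We call $c$ \emph{admissible} if the hypotheses of \cite{GS} hold.

\begin{assumption}\label{as}
The target can be reached from every state, and $c^Tx\ge0$ for every transition cycle, that is, for every $x\ge0$ with $(J-P)^Tx=0$.
\end{assumption}

A \emph{potential} is a function $z$ on the states such that $z(0)=0$ and, for each action $a$ available in a state $i$, the \emph{slack}
\[ c(a)+\sum_jp(j|a)z(j)-z(i) \]
is nonnegative. An action with zero slack is \emph{tight}. A \emph{tight chain} is a set $C$ of non-target states, with one tight action in each, such that the resulting Markov chain stays in $C\cup\{0\}$ and reaches $0$ almost surely. Its length is its largest expected absorption time.

We use one result from \cite[Sections 3 and 4.1]{GS}. If $c$ is admissible, then $V^*$ is a potential, and some proper, deterministic and stationary policy is optimal from every state. Every such policy is a tight chain for $V^*$. From now on, an \emph{optimal policy} is one of this kind.

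Value Iteration starts from $V_0(i)=M$ for $i\ne0$, keeps $V_k(0)=0$, and sets
\[ V_{k+1}(i)=\min\Big\{V_k(i),\ \min_{a\in\mathcal A(i)}\Big(c(a)+\sum_jp(j|a)V_k(j)\Big)\Big\}, \]
where $\mathcal A(i)$ is the set of actions available in $i$. A single short tight chain makes it fast.

\begin{lemma}\label{lem:vi}
Let $c$ be admissible and let $z$ be a potential with $\|z\|_\infty\le M$. Suppose that $s$ lies in a tight chain of length at most $D\in\mathbb N$. Then $V^*(s)=z(s)$ and $0\le V_k(s)-z(s)\le 2M\cdot2^{-\lfloor k/(2D)\rfloor}$.
\end{lemma}
\begin{proof}
The cost of a policy that is proper from $s$ equals $z(s)$ plus its expected total slack. This gives the first claim. By induction $V_k\ge z$. If $P_C$ is the transition matrix of the chain, then $V_{k+1}-z\le P_C(V_k-z)$ on $C$. By Markov's inequality, the chain survives each block of $2D$ steps with probability at most $1/2$. \qed
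\end{proof}

An \emph{enlargement} of $(\Net,s)$ is a network $\Net'$ containing $s$, together with a map $c\mapsto c'$ in which each new cost is a fixed nonnegative rational multiple of a fixed old cost. It is \emph{$D$-short for $c$} if $c'$ is admissible, the value of $s$ is unchanged, and some deterministic stationary policy attains this value from $s$ and needs at most $D$ expected steps from every state it can visit.

A \emph{monotone circuit} is a sequence of gates, the last of which is the output. Each gate is a cost $c(a)$, a constant, or an arbitrary nondecreasing real function of two earlier gates. The \emph{size} is the number of gates. The circuit may depend on the network in any way. The model includes Value Iteration with any fixed update order, on the network or on any enlargement. It also allows rounding, thresholds, maxima and soft minima.

\section{Existence of a short enlargement}\label{sec:upper}

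\begin{theorem}\label{th:upper}
Given $\Net$, $s$ and an integer $H\ge2$, one can construct an enlargement with $m(n\log H)^{O(\log n)}$ states and actions that is $O(n^{30})$-short for every admissible $c$ having an optimal policy of length at most $H$. The construction takes time $N^{O(1)}(n\log H)^{O(\log n)}$.
\end{theorem}

If $p_{\min}$ is the least positive transition probability, every proper deterministic stationary policy has length at most $np_{\min}^{-n}$. Hence one choice of $H$ with $\log H=N^{O(1)}$ serves all admissible costs, and the size is $N^{O(\log n)}$. We have not optimized the exponent $30$.

The idea is as follows. If the agent very probably goes from $i$ to a state $t$, then $z(i)=(1-q)z(t)+qz'$ for a small $q$, where $z'$ accounts for the rare escapes. We make $z'$ the value of a new state. We do not know the right $t$ and $q$, so we offer all choices from a short list, and we repeat this $O(\log n)$ times. Put
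\[ \ell=\lceil\log_{8/7}n\rceil+1,\qquad D=n^2\,42^{\ell}=O(n^{30}),\qquad \rho=1-\frac1{2D}. \]
Let $Q=\{1,\rho,\rho^2,\dots\}$, stopped at the first term that is at most $1/H$. Then $|Q|=O(D\log H)$ and $\min Q\ge1/(2H)$. The states $1,\dots,n$ are called \emph{original}. Until the last step of the construction we tolerate states that cannot reach the target.

An action with $k\ge3$ successors can be \emph{split}: its outcome is drawn by successive binary choices, using $k-2$ \emph{private} states with one zero-cost action each. A potential extends to the private states by conditional expectation. The old slack is preserved and the new actions are tight. A network is \emph{binary} if all its actions have at most two successors.

We now define the \emph{extension} of a binary network that contains the original states. A \emph{label} is a pair $(t,q)$ with $t$ original and $q\in Q$. Each non-target state $i$ has a copy $i^{t,q}$ for every label. The copies with $q=1$ are identified with $i$, and the others are new states. The target only takes labels with $q=1$.

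Take an action $a$ in a state $i$, and choose a label $(t_j,q_j)$ for each state $j$ that is $i$ or a successor of $a$. Write $j'$ for the corresponding copy, and put
\begin{equation}\label{eq:nu}
\nu=\frac1{q_i}\Big[\sum_jp(j|a)\big(q_je_{j'}+(1-q_j)e_{t_j}\big)-(1-q_i)e_{t_i}\Big].
\end{equation}
The entries of $\nu$ sum to one. If $\nu\ge0$ and $\nu(i')<1$, create an action in $i'$ with distribution $\nu$ and cost $c(a)/q_i$. Then remove its loop: condition on leaving $i'$ and divide the cost by $1-\nu(i')$. Finally split it, which takes at most two private states. The actions of the extension are those obtained from all $a$ and all choices of labels.

\begin{lemma}\label{lem:pot}
A potential $z$ gives a potential $z'$ of the extension, with $\|z'\|_\infty\le4H\|z\|_\infty$, through
\begin{equation}\label{eq:z}
z'(i^{t,q})=\frac{z(i)-(1-q)z(t)}{q}.
\end{equation}
Every action created from a tight action is tight.
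\end{lemma}
\begin{proof}
For any function $z$, equations \eqref{eq:nu} and \eqref{eq:z} give
\begin{equation}\label{eq:id}
\sum_v\nu(v)z'(v)-z'(i')=\frac1{q_i}\Big(\sum_jp(j|a)z(j)-z(i)\Big).
\end{equation}
So the slack is divided by $q_i$. Removing the loop divides it by $1-\nu(i')$, and splitting preserves it. The norm bound follows from $q\ge1/(2H)$. \qed
\end{proof}

Thus no choice of labels can lower the value. We need three more lemmas to show that some choice shortens a tight chain $C$. Let $T\subseteq C$ be a set of original states, called \emph{centers}, and let $U=C\setminus T$. For $\Gamma\ge1$, the pair $(C,T)$ is \emph{$\Gamma$-good} if
\begin{enumerate}
\item[(a)] started in $t\in T$, the chain visits $t$ at most $H$ times in expectation;
\item[(b)] started in $i\in U$, it visits $i$ at most $\Gamma$ times in expectation before it leaves $U$.
\end{enumerate}

Fix such a pair with $|C|\Gamma\le D$. In the rest of this section $P$ is the transition matrix of the chain on $C\cup\{0\}$, and $G=(I-P_{UU})^{-1}$, so that (b) reads $G(i,i)\le\Gamma$. For $t\in T$, let $\eta_t(i)$ be the probability that the first state of $T\cup\{0\}$ visited from $i$ is not $t$. Put $r_t=(P\eta_t)(t)$. This is the probability that the next state of $T\cup\{0\}$ visited after $t$ is not $t$. By (a), $r_t\ge1/H$.

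\begin{lemma}\label{lem:labels}
For each $t\in T$ there is a function $\psi_t$, equal to $\eta_t$ on $T\cup\{0\}$ and with values in $Q$ on $U$, such that
\[ P\psi_t\le\psi_t\ \text{ on }U,\qquad \psi_t\le4\eta_t+2/H\ \text{ on }C\cup\{0\}. \]
For each $i\in U$, at most one center $t$ has $\psi_t(i)<1$.
\end{lemma}
\begin{proof}
The function $g=2\eta_t+1/H$ is positive and satisfies $Pg=g$ on $U$. Let $i,j\in U$. The probability of reaching $j$ from $i$ without leaving $U$ is $G(i,j)/G(j,j)$, so optional stopping gives $G(i,j)g(j)\le G(j,j)g(i)$. Summing over $j$, we get $Gg\le Dg$ on $U$.

Let $\varphi=g+Gg/D$ on $U$ and $\varphi=g$ elsewhere. Then $g\le\varphi\le2g$, and on $U$ we have $P\varphi=\varphi-g/D\le\rho\varphi$. For $i\in U$, let $\psi_t(i)$ be the largest element of $Q$ not exceeding $\varphi(i)$. It exists because $\varphi\ge1/H$. We have $\psi_t\le\min(1,\varphi)$ everywhere, which gives the upper bound. On $U$,
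\[ P\psi_t\le\min(1,P\varphi)\le\min(1,\rho\varphi)\le\psi_t. \]
Finally, $\psi_t(i)<1$ implies $\eta_t(i)<1/2$, and this holds for at most one $t$. \qed
\end{proof}

Call $F\subseteq T$ \emph{removable} if, from each $f\in F$, the first state of $(T\cup\{0\})\setminus\{f\}$ visited lies in $F$ with probability at most $1/2$.

\begin{lemma}\label{lem:round}
If $F$ is removable, the extension has a tight chain $C'\supseteq T$ with $|C'|\le3|C|$ such that $(C',T\setminus F)$ is $14\Gamma$-good.
\end{lemma}
\begin{proof}
Give $i\in U$ the label $(t,\psi_t(i))$ if some center $t$ has $\psi_t(i)<1$. Give all other states $q_i=1$. For $t\in T$ and $j\in C\cup\{0\}$, the coefficient of $e_t$ in $q_je_{j'}+(1-q_j)e_{t_j}$ is then $1-\psi_t(j)$.

Consider the vector \eqref{eq:nu} for the action of the chain in $i$. Its only entry that could be negative is $\nu(t_i)$, when $q_i<1$. This entry equals $(\psi_{t_i}-P\psi_{t_i})(i)/q_i\ge0$. So these vectors form a Markov chain $P'$ on the copies $i'$, and
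\[ P'(i',j')=P(i,j)\,q_j/q_i\qquad(i\in C,\ j\in U). \]
Hence $P'$ leaves the copies of $U$ almost surely, and its Green matrix on them is $G(i,j)q_j/q_i$.

Apply \eqref{eq:z} and \eqref{eq:id} to $z=\eta_t$. The resulting function $\eta_t'$ equals $\eta_t$ on $T\cup\{0\}$ and is $P'$-harmonic elsewhere. It is therefore the analogue of $\eta_t$ for $P'$. Moreover $(P'\eta'_t)(f)=(P\eta_t)(f)$ for all $f\in T$. Thus, from any center, \emph{the sequence of states of $T\cup\{0\}$ visited has the same law under $P$ and $P'$}. In particular $P'$ reaches the target almost surely and satisfies (a). None of its loops has probability one, so all its actions occur in the extension. They are tight by Lemma~\ref{lem:pot}. Let $C'$ be the chain obtained by removing the loops and splitting. Neither operation increases the number of visits to a state $i'$.

It remains to prove (b). Run $P'$ from any state until it hits $(T\setminus F)\cup\{0\}$, and let $N_f$ be the expected number of visits to $f\in F$. The product $r_fN_f$ is the expected number of passages from $f$ to a different state of $T\cup\{0\}$. Each such passage ends the run with probability at least $1/2$. Therefore
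\begin{equation}\label{eq:two}
\sum_{f\in F}r_fN_f\le2.
\end{equation}

For $f\in F$ we have $1-P'(f,f)=(P\psi_f)(f)\le4r_f+2/H\le6r_f$. Once its loop is removed, $f$ is thus visited at most $6r_fN_f\le12$ times in expectation.

Now let $i\in U$ and $f\in F$. Let $\pi$ be the probability that the old chain, started in $f$, visits $i$ before its next visit to $T\cup\{0\}$. Under $P'$, the expected number of visits to $i'$ during such an excursion from $f$ is
\[ \sum_{j\in U}P(f,j)\,q_j\cdot G(j,i)\frac{q_i}{q_j}=q_i\,\pi\,G(i,i). \]
We have $\pi\eta_f(i)\le r_f$ and $q_i\le\psi_f(i)\le4\eta_f(i)+2/H$. Hence $q_i\pi\le6r_f$. By \eqref{eq:two}, a run started in $i'$ visits $i'$ at most $\Gamma+6\Gamma\sum_fr_fN_f\le13\Gamma$ times in expectation.

Finally, every return to a private state passes through the state that owns the split action. So a private state is visited at most $1+13\Gamma\le14\Gamma$ times in expectation. \qed
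\end{proof}

The last lemma is the sampling argument of \cite{KLPSS}. Its proof is in Appendix~\ref{app:sel}.

\begin{lemma}\label{lem:sel}
If $s\in T$, some removable set $F\subseteq T\setminus\{s\}$ has $|F|\ge(|T|-1)/8$.
\end{lemma}

\begin{proof}[of Theorem~\ref{th:upper}]
Split the actions of $\Net$ and take the extension $\ell$ times. Then repeatedly delete the states that cannot reach the target, together with the actions leading to them. Splitting gives $O(mn)$ states and actions, and each extension multiplies their number by $O((n|Q|)^3)$. The elements of $Q$ have $(n\log H)^{O(1)}$ bits. Each new probability or multiplier results from $O(1)$ arithmetic operations on earlier ones and on elements of $Q$, so bit lengths grow by a factor $2^{O(\ell)}=n^{O(1)}$ in total. This proves the bounds on size and time. The construction does not use the costs.

Let $c$ be as in the statement. Start with the potential $V^*$ and with the tight chain obtained by splitting an optimal policy of length at most $H$. It has at most $n^2$ states, and it is $1$-good when all original states are centers. In each of the first $\ell-1$ extensions, apply Lemmas~\ref{lem:sel} and~\ref{lem:round}. Only the center $s$ then remains. In the last extension, take $F=\{s\}$, which is removable. After $k$ extensions we have $|C|\le n^23^k$ and $\Gamma=14^k$, so $|C|\Gamma\le D$ throughout.

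The final chain contains $s$ and has no center. By (b), its length is at most $|C|\Gamma\le D$. It survives the deletions. Lemma~\ref{lem:pot} gives a potential $z$, for which this chain is tight, with $z(s)=V^*(s)$. A potential rules out negative transition cycles, since $c'^Tx\ge z^T(J'-P')^Tx=0$ for the matrices $J',P'$ of the final network. So $c'$ is admissible, and the value of $s$ is unchanged by Lemma~\ref{lem:vi}. \qed
\end{proof}

\begin{corollary}\label{cor:circuit}
Let $0<\varepsilon\le1/2$. For every admissible $c\in[-1,1]^m$ having an optimal policy of length at most $H$, Value Iteration on the enlargement, started from $M=H(4H)^\ell$, gives $V^*(s)$ within $\varepsilon$ after $n^{O(1)}\log(H/\varepsilon)$ iterations. In particular, one circuit of size $N^{O(\log n)}\log(1/\varepsilon)$ has error at most $\varepsilon$ for all admissible $c\in[-1,1]^m$. It uses only constants, minima, sums and multiplications by positive constants.
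\end{corollary}
\begin{proof}
We have $\|V^*\|_\infty\le H$, so the final potential is bounded by $M$ by Lemma~\ref{lem:pot}. Apply Lemma~\ref{lem:vi}. \qed
\end{proof}

\section{Lower bounds}\label{sec:lower}

The circuit of Corollary~\ref{cor:circuit} is neither of polynomial size nor exact. We show that both limitations are unavoidable. In the networks below every policy is proper and every cost vector is admissible.

\begin{theorem}\label{th:approx}
There is an infinite family of networks, with transition probabilities in $\{0,\frac12,1\}$, for which every monotone circuit that approximates the value of the source within $1/20$ for all $c\in[0,1]^m$ has size $N^{\Omega(\log N)}$.
\end{theorem}

\begin{theorem}\label{th:exact}
There is an infinite family of networks, in which every policy has length at most $4$, for which every monotone circuit that computes the value of the source exactly for all $c\in[0,1]^m$ has size $2^{N^{\Omega(1)}}$.
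\end{theorem}

We first turn a circuit into a strategy in a game played on a Markov chain. We then give one chain for each theorem.

\subsection{From circuits to a game}

Let $\B=(p_{ij})$ be a Markov chain on $\{0,1,\dots,n\}$, with rational probabilities, that is absorbed in $0$ almost surely. Assume that each $i\ne0$ has no loop and at most two successors other than $0$. Fix a state $s$ and a rational $0<\delta\le1$. With $z(0)=0$, the following constraints have no solution:
\begin{equation}\label{eq:cons}
z(s)\ge\delta,\qquad z(i)\le\sum_jp_{ij}z(j)\quad(i=1,\dots,n).
\end{equation}

An adversary tries to hide this from a prover with bounded memory, as in the game for resolution width \cite{AD}. The prover holds values $z(i)$ for a set $I$ of at most $w$ non-target states, initially empty. In a round, the prover queries a set $I'\supseteq I$ with $|I'\setminus I|\le2w$. The adversary extends the held values to $I'$ by rationals in $[0,1]$, and must satisfy every constraint whose variables all lie in $I'$. The prover then keeps at most $w$ of these values and forgets the others.

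A \emph{$(w,L,R)$-strategy} is a deterministic strategy with which the adversary survives $R$ rounds and which has one further property. At the start of any round, for each state $i$, the answer $z(i)$ takes at most $L$ different values over all possible queries.

The \emph{blow-up} $\B[\mu]$ is the following network. Its states are the target, a source $s^*$, and the \emph{cells} $(i,x)$ with $1\le i\le n$ and $1\le x\le\mu$. For each $x$, an action leads from $s^*$ to $(s,x)$. An action in $(i,x)$ chooses an index $x_j$ for each successor $j\ne0$ of $i$. It leads to $(j,x_j)$ with probability $p_{ij}$, and to the target with probability $p_{i0}$. There are $O(n\mu^3)$ actions. Under every policy the first coordinate follows $\B$. So all policies are proper and take the same expected number $\tau$ of steps from $s^*$. The vector $y$ of expected times satisfies $(J-P)y=\mathbf 1$, so there is no nonzero transition cycle.

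\begin{proposition}\label{prop:lift}
Let $2\le w\le n$ and $K\ge2$ be integers. Suppose that there is a $(w,L,R)$-strategy, and let $\mu=(nKL)^6$. Every monotone circuit that approximates $V^*(s^*)$ in $\B[\mu]$ with error less than $\delta/8$, for all costs in $[0,1]$, has size at least $\min(R,K^w/2)$.
\end{proposition}

Note that $\mu$ depends neither on $R$ nor on the precision of the answers. We start by describing the costs that we feed to the circuit. There are finitely many plays, so all answers are multiples of $1/\omega$ for some integer $\omega$. Let
\[ \Omega=\{1,\dots,\mu\}\times\{1/\omega,2/\omega,\dots,1\}. \]

An element $\xi=((x_i,\alpha_i))_{i}\in\Omega^n$ \emph{selects} the action from $s^*$ to $(s,x_s)$ and, in each cell $(i,x_i)$, the action that chooses the indices $x_j$. The vector $c^\xi$ gives these actions the costs $-\alpha_s$ and $\alpha_i-\sum_{j\ne0}p_{ij}\alpha_j$, and gives cost $2$ to all others. The selected costs telescope, so the value of $s^*$ is at most $0$.

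A \emph{table} is a map $b$ from the cells to $\{1/\omega,2/\omega,\dots,2\}$. Extend it by $b(s^*)=\delta$ and $b(0)=0$, and let $c^b$ be the cost vector for which $b$ is a potential with all actions tight. The value of $s^*$ is then $\delta$.

All these costs lie in $[-2,2]$. Put $z_{\xi,b}(i)=b(i,x_i)-\alpha_i$. Each action $a$ corresponds to one constraint of \eqref{eq:cons}: the first one if $a$ is available in $s^*$, and that of $i$ if it is available in a cell $(i,x)$. If $c^\xi(a)<c^b(a)$, then $\xi$ selects $a$, and subtracting the two costs gives
\begin{equation}\label{eq:viol}
c^\xi(a)<c^b(a)\ \Longrightarrow\ z_{\xi,b}\text{ violates the constraint corresponding to }a.
\end{equation}

A nonempty set $X\subseteq\Omega^n$ is \emph{$I$-dense} if its elements agree on the coordinates in $I$ and, for every $k$, any prescribed values on $k$ coordinates outside $I$ are taken by at most a fraction $(K/|\Omega|)^k$ of $X$. The next lemma is standard \cite{GGKS}.

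\begin{lemma}\label{lem:dense}
Every $X\subseteq\Omega^n$ with $|X|\ge K^{-w}|\Omega|^n$ has an $I$-dense subset with $|I|\le w$.
\end{lemma}
\begin{proof}
Take a maximal set $I$ such that at least a fraction $(K/|\Omega|)^{|I|}$ of $X$ takes the same values on $I$. These elements form an $I$-dense set, by maximality. Their number is at least $K^{|I|-w}|\Omega|^{n-|I|}$ and at most $|\Omega|^{n-|I|}$. \qed
\end{proof}

Put $\beta=nKL\ge4$ and $r=8w\beta$. Then
\begin{equation}\label{eq:par}
2^r\ge\beta^{8w}\ge\big(K(n\mu+1)\big)^w,\qquad \mu=\beta^6\ge48\beta^3\ge6KLrw.
\end{equation}
Consider the start of a round, with held set $I$. A pair $(X,Y)$ is \emph{compatible} with this position if $X$ is $I$-dense and $Y$ consists of more than a fraction $2^{-r}$ of the tables $b$ for which $z_{\xi,b}$ equals the held values on $I$. This last condition is the same for all $\xi\in X$, and it prescribes $b$ on $|I|$ cells. The following lemma is proved in Appendix~\ref{app:hit}.

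\begin{lemma}\label{lem:hit}
Let $(X,Y)$ be compatible with the position, and assign a legal query $I'(\xi)$ to each $\xi\in X$. For some $(\xi,b)\in X\times Y$, the restriction of $z_{\xi,b}$ to $I'(\xi)$ is the adversary's answer to $I'(\xi)$.
\end{lemma}

\begin{proof}[of Proposition~\ref{prop:lift}]
Suppose that the circuit has gates $g_1,\dots,g_S$ with $S<\min(R,K^w/2)$. Add a gate $g_{S+1}=\min(g_S,g_S)$. Write $g_t(\xi)$ and $g_t(b)$ for the values of $g_t$ on the costs $(c^\xi+2)/4$ and $(c^b+2)/4$, which lie in $[0,1]$. This change of costs turns a value $V$ into $(V+2\tau)/4$. Hence $g_{S+1}(\xi)<g_{S+1}(b)$ for all $\xi$ and $b$.

We first discard a few inputs at each gate. Let $\X_0=\Omega^n$. Let $\X_t$ consist of those $\xi\in\X_{t-1}$ that maximize $g_t$ over some $I$-dense subset of $\X_{t-1}$ containing $\xi$, with $|I|\le w$. We call this subset a \emph{witness} for $\xi$ at $t$. The set $\X_{t-1}\setminus\X_t$ has no such dense subset, since a maximizer would belong to $\X_t$. By Lemma~\ref{lem:dense} it has fewer than $K^{-w}|\Omega|^n$ elements. So $\X_S$ contains at least half of $\Omega^n$, and it is $\emptyset$-dense because $K\ge2$.

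Let $\Y_0$ be the set of all tables. For a set $E$ of cells, put
\[ Y_t(b,E)=\{b'\in\Y_{t-1}:\ b'=b\text{ on }E,\ g_t(b')\ge g_t(b)\}. \]
Let $\Y_t$ consist of those $b\in\Y_{t-1}$ such that, for every $E$ with $|E|\le w$, the set $Y_t(b,E)$ contains more than a fraction $2^{-r}$ of all tables that agree with $b$ on $E$. Fix $E$ and the values on $E$. If some tables with these values fail the test for $E$, let $b$ be one with the least $g_t(b)$. All of them lie in $Y_t(b,E)$. So each $E$ discards at most a fraction $2^{-r}$ of all tables. There are at most $(n\mu+1)^w$ sets $E$. By \eqref{eq:par}, $\Y_S$ contains at least half of all tables.

The prover now maintains an index $t$ and a compatible pair $(X,Y)$ such that
\[ X\subseteq\X_{t-1},\qquad Y\subseteq\Y_{t-1},\qquad g_t(\xi)<g_t(b)\ \text{ for all }(\xi,b)\in X\times Y. \]
Initially $t=S+1$ and $(X,Y)=(\X_S,\Y_S)$. The gate $g_t$ cannot be a constant.

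Suppose that $g_t$ is a function of $g_{t_1}$ and $g_{t_2}$. Each $\xi\in X$ has witnesses at $t_1$ and $t_2$, with sets of fixed coordinates $I_1(\xi)$ and $I_2(\xi)$. Apply Lemma~\ref{lem:hit} with $I'(\xi)=I\cup I_1(\xi)\cup I_2(\xi)$, and make the query of the resulting pair $(\xi,b)$. By monotonicity, $g_{t_k}(\xi)<g_{t_k}(b)$ for some $k\in\{1,2\}$. The prover keeps the values on $I_k(\xi)$. Replace $t$ by $t_k$, replace $X$ by the witness for $\xi$ at $t_k$, and replace $Y$ by $Y_{t_k}(b,E)$ with $E=\{(i,x_i):i\in I_k(\xi)\}$. The new pair is compatible because $b\in\Y_{t_k}$. The strict inequality holds on it because $\xi$ maximizes $g_{t_k}$ on the new $X$ and $b$ minimizes it on the new $Y$.

The index decreases, so after at most $S$ rounds $g_t$ is the cost of an action $a$. Apply Lemma~\ref{lem:hit} once more, adding to $I$ the at most three variables of the constraint corresponding to $a$. As $S+1\le R$, the adversary satisfies this constraint. Then so does $z_{\xi,b}$ for some $(\xi,b)\in X\times Y$, which contradicts \eqref{eq:viol}. \qed
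\end{proof}

\subsection{Approximation: a tree of nested traps}

Let $w\ge2$, $h=30w+1$ and $\kappa=2^{-h^2}$. Take a complete binary tree of depth $h$ with root $s$. From an internal node, the chain moves to a uniformly random child. Each leaf $\lambda$, with root path $s=v_0,v_1,\dots,v_h=\lambda$, has its own \emph{ladder} of states $(\lambda,k)$ for $0\le k\le h$. Here $(\lambda,h)$ is $\lambda$ itself and $(\lambda,0)$ is the target. For $k\ge1$, the chain moves from $(\lambda,k)$ to $v_{k-1}$ with probability $1-\kappa$, and to $(\lambda,k-1)$ with probability $\kappa$. The chain has $n\le(h+1)2^h$ non-target states.

\begin{lemma}\label{lem:tree}
For $\delta=1/2$, this chain has a $(w,4^h,2^{hw})$-strategy.
\end{lemma}
\begin{proof}
We give answers in $[0,2]$ with $z(s)=1$. Halving them proves the lemma.

\emph{The invariant.} The adversary stores a value $z(v)$ for every tree node, and marks one child of every internal node. For a node $v$ of depth $k\ge1$ with parent $v^-$, define its \emph{slope} $y(v)=\kappa^{-k}(z(v)-z(v^-))$. Put $\sigma(v)=-2$ if $v$ is marked and $\sigma(v)=4$ otherwise. Initially the marks are arbitrary and $y=\sigma$. We shall maintain
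\begin{equation}\label{eq:drift}
z(s)=1,\qquad |y(v)-\sigma(v)|\le1.
\end{equation}
A leaf $\lambda$ is \emph{active} for a set of states if the set contains some $(\lambda,k)$ with $k\ge1$. For each active leaf the adversary stores a \emph{profile} of integers $\theta_0,\dots,\theta_h$, of absolute value at most $5h+1$, with
\begin{equation}\label{eq:prof}
\theta_0=1,\qquad\theta_h=0,\qquad\theta_k\ge\theta_{k-1}+\sigma(v_k)+1\quad(1\le k\le h).
\end{equation}
Its answer on the ladder is $z(\lambda,k)=z(v_k)-\kappa^k\theta_k$. This formula is also correct at the leaf and at the target.

All answers on non-target states differ from $1$ by at most $(10h+1)\kappa\le1$. The slopes of two siblings have a nonnegative sum by \eqref{eq:drift}, so the constraints of the internal nodes hold. On an active ladder,
\[ (1-\kappa)z(v_{k-1})+\kappa z(\lambda,k-1)-z(\lambda,k)=\kappa^k\big(\theta_k-\theta_{k-1}-y(v_k)\big)\ge0. \]
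So it suffices to maintain \eqref{eq:drift} and \eqref{eq:prof} without changing a held value.

\emph{A round.} Represent each held ladder state $(\lambda,k)$ by its node $v_k$. Let $\Phi$ be the closure, under lowest common ancestors, of these nodes, the held tree nodes and the root. Then $|\Phi|\le2w$. Let $\Lambda$ be the set of leaves that are active for the query $I'$, so that $|\Lambda|\le3w$. The adversary \emph{switches} the mark at every internal node $v\notin\Phi$ such that $\Lambda$ meets the subtree of the unmarked child and not that of the marked child.

If $v$ has depth $k$, the switch subtracts $6\kappa^{k+1}$ from $z$ on the subtree of the newly marked child, and adds the same amount on the subtree of the other child. This leaves $y-\sigma$ unchanged. If the subtree of $v$ meets $\Phi$, a correction is needed. Let $u$ be the highest node on the root path of $v$ such that the path from $u$ to $v$ avoids $\Phi$. The nodes of $\Phi$ in the subtree of $u$ have a lowest common ancestor $\phi\in\Phi$. It is comparable with $v$ and is not on the path from $u$ to $v$, so it lies strictly below $v$. Hence all these nodes have been shifted by the same amount. We add the opposite amount to the whole subtree of $u$. This restores $z$ on $\Phi$ and changes only the slope of $u$, by at most $6\kappa$.

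There are fewer than $2^h$ switches in a round. Over $2^{hw}$ rounds, $|y-\sigma|$ therefore stays below $6\kappa\,2^{h+hw}\le1$. This proves \eqref{eq:drift}.

Leaves that were active for $I$ keep their profiles, so no held value changes. A switch never increases $\sigma$ on the root path of a leaf of $\Lambda$, so these profiles still satisfy \eqref{eq:prof}. For a newly active leaf, set $\theta_k=1+\sum_{l=1}^k(\sigma(v_l)+1)$ for $k<h$, and $\theta_h=0$. After the switches, $v_l$ is unmarked only if its parent lies in $\Phi$ or has leaves of $\Lambda$ below both children. This happens for at most $5w$ indices $l$. Hence
\[ 1+\sum_{l=1}^h(\sigma(v_l)+1)\le1+25w-(h-5w)=0, \]
which is the last inequality of \eqref{eq:prof}.

\emph{The number of answers.} The change in $z$ caused by a switch at $v$ is determined at the start of the round. The query only decides which switches take place. A tree node $x$ can be affected by switches at its at most $h$ proper ancestors. It can also be affected by the correction for some other node $v$. In that case $x$ lies in the subtree of $u$ but not in that of $\phi$, so the path from $u$ to $x$ avoids $\Phi$, while the parent of $u$ is in $\Phi$. Thus $x$ determines $u$, and hence $\phi$, and $v$ is one of the at most $h$ proper ancestors of $\phi$. So $z(x)$ depends on at most $2h$ binary decisions. A new profile entry $\theta_k$ depends only on the decisions at the proper ancestors of $v_k$. Every answer therefore takes at most $4^h$ values. \qed
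\end{proof}

\begin{proof}[of Theorem~\ref{th:approx}]
Apply Proposition~\ref{prop:lift} with $K=2^h$. The blow-up has encoding size $2^{O(h)}$. Since $1/20<\delta/8$, every circuit with error at most $1/20$ has size at least $2^{hw-1}=2^{\Omega(h^2)}$. Now simulate each action with probabilities $(1-\kappa,\kappa)$ by at most $h^2$ fair coin tosses, using private states. The encoding size is still $N=2^{O(h)}$. Fixing the added costs to zero turns a circuit for this network into one for the blow-up. \qed
\end{proof}

It follows that the size in Theorem~\ref{th:upper} is optimal in the worst case, up to the constant in the exponent.

\begin{corollary}
Suppose that an enlargement of a network of Theorem~\ref{th:approx} has encoding size $N'$, multipliers included, and is $D'$-short for all $c\in[0,1]^m$. Then $N'D'\ge N^{\Omega(\log N)}$.
\end{corollary}
\begin{proof}
The values in the enlargement form a potential bounded by $2^{(N')^{O(1)}}$. A policy that attains the value from the source is tight on the states it visits. Lemma~\ref{lem:vi} thus gives a monotone circuit of size $D'(N')^{O(1)}$ with error at most $1/20$. \qed
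\end{proof}

\subsection{Exact computation: a discounted torus}

Let $w\ge2$ and $k=3w+1$. The non-target states are the points of $\mathbb Z_k^2$, and $s$ is any of them. From $(i,j)$ the chain moves to $(i+1,j)$, to $(i,j+1)$ or to the target, each with probability $1/3$. The adversary plays the usual robber strategy on a grid.

\begin{lemma}\label{lem:torus}
For every $R$, this chain has a $(w,2k,R)$-strategy with $\delta=3^{-2k(R+1)}$.
\end{lemma}
\begin{proof}
The adversary stores a positive integer $z(v)$ for every non-target state, and answers $\delta z(v)$. The constraint of a state holds as soon as one successor has at least three times its value. The adversary maintains all constraints except that of one state $u$, whose row contains no held state. Initially $z(v)=3^{2k-d(v,u)}$, where $d$ is the directed distance.

Given a query $I'$, choose a row and a column disjoint from $I'$. They exist because $|I'|<k$. Walk from $u$ along its row to this column, and then along the column to the chosen row. This gives a simple directed path $u=u_0,\dots,u_l$, with $l\le2k-2$, that avoids the held states. Set $z(u_j)=3^jZ$, where $Z$ is the previous maximum of $z$, and let $u_l$ be the new exceptional state.

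The constraints of $u_0,\dots,u_{l-1}$ now hold. No value has decreased, so the constraints of the states off the path still hold. Also $u_l\notin I'$. Each answer has at most $2k$ possible values. During $R$ rounds we have $1\le z\le1/\delta$, so all answers lie in $[\delta,1]$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:exact}]
Apply Proposition~\ref{prop:lift} with $K=2$ and $R=2^w$. The blow-up has encoding size $w^{O(1)}$, and every policy takes $1+3$ expected steps from $s^*$ and $3$ from any cell. An exact circuit has error less than $\delta/8$, so its size is at least $2^{w-1}$. \qed
\end{proof}

Theorem~\ref{th:approx} concerns additive error, on networks whose values can be superpolynomially large. We leave open whether monotone circuits of polynomial size can achieve a constant \emph{relative} error for nonnegative costs.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sel}}\label{app:sel}

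For $f\in T$ and $A\subseteq T$, let $\pi_f(A)$ be the probability that the first state of $(T\cup\{0\})\setminus\{f\}$ visited from $f$ lies in $A$. Put each element of $T\setminus\{s\}$ in a random set $A$ independently with probability $1/4$. Given $f\in A$, the expectation of $\pi_f(A)$ is at most $1/4$. So $\pi_f(A)\le1/2$ with conditional probability at least $1/2$. The set $F=\{f\in A:\pi_f(A)\le1/2\}$ is removable, and its expected size is at least $(|T|-1)/8$. \qed

\subsection{Proof of Lemma~\ref{lem:hit}}\label{app:hit}

We prove directly the weak form of the spread lemma of \cite{ALWZ} that we need. An \emph{entry} is a pair formed by a cell and one of its $2\omega$ possible values. We regard a table as a set of entries. Let $z^\xi$ be the adversary's answer to $I'(\xi)$, and define the \emph{pattern}
\[ \pi(\xi)=\big\{\big((i,x_i),\ \alpha_i+z^\xi(i)\big):\ i\in I'(\xi)\setminus I\big\}. \]
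It has at most $2w$ entries. We must show that some table in $Y$ contains some pattern.

If $\pi(\xi)$ contains a given entry in a cell $(i,x)$, then $i\notin I$, and there are at most $L$ possibilities for $(x_i,\alpha_i)$. Since $X$ is $I$-dense, every set $A$ of entries satisfies
\[ \Pr_{\xi\in X}[A\subseteq\pi(\xi)]\le\Big(\frac{KL}{\mu\omega}\Big)^{|A|}. \]
Let $W$ contain each entry independently with probability $p=1/(2\omega r)$. Let $Z$ be the average, over $\xi\in X$, of $p^{-|\pi(\xi)|}\mathbf 1[\pi(\xi)\subseteq W]$. Then $\mathbb EZ=1$. For independent uniform $\xi,\xi'\in X$, the bound above and \eqref{eq:par} give
\[ \mathbb EZ^2=\mathbb E_{\xi,\xi'}\,p^{-|\pi(\xi)\cap\pi(\xi')|}
\le\mathbb E_\xi\sum_{A\subseteq\pi(\xi)}\Big(\frac{2KLr}{\mu}\Big)^{|A|}
\le\Big(1+\frac1{3w}\Big)^{2w}<2. \]
By the Cauchy--Schwarz inequality, $W$ contains a pattern with probability at least $1/2$. The union of $r$ independent copies of $W$ therefore contains one with probability at least $1-2^{-r}$. In this union the entries appear independently, each with probability at most $1/(2\omega)$.

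Now replace, one cell at a time, the random entries of a cell by a single uniform entry. This does not decrease the probability of containing a pattern. Indeed, fix the entries of all other cells. A pattern has at most one entry in the cell. So either a pattern is already present, or one is present exactly when the cell receives one of $d$ particular values. The latter event has probability at most $d/(2\omega)$ before the replacement, and exactly $d/(2\omega)$ after it.

Thus a uniform table contains no pattern with probability at most $2^{-r}$. Patterns involve no cell $(i,x)$ with $i\in I$. So the same bound holds among the tables that take the prescribed values on the $|I|$ cells fixed by the position. The set $Y$ contains more than a fraction $2^{-r}$ of these tables, and hence one of its tables contains a pattern. \qed

\end{document}
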